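# Null controllability of a nonlinear age, space and two-sex structured model: non-nested age windows, control times and fertility at age zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusive age-structured population of males and females, coupled by a bounded Lipschitz birth rate that vanishes in the absence of males. Each sex is controlled on an open subset of the habitat and in a window of ages, without sign constraints. Simporé and Traoré proved null controllability when the male window lies inside the female one and starts before the females become fertile.

We show that it suffices for one window to start before the fertile ages of its own sex, and we give an explicit time that never exceeds theirs. If neither window starts exactly at the first fertile age of its sex, this condition and this time are optimal among models with prescribed fertile ages.

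We then allow fertility from age zero. If both windows start at zero, the system is null controllable exactly when the time exceeds the time imposed by ageing. One window starting at zero gives null controllability in an explicit time if the net fertility of that sex is analytic at age zero.

Finally, suppose that the birth rate vanishes when the weighted male density is nonpositive and that the male window contains an interval of fertile ages. Then the time imposed by ageing is the minimal time for every female window.

**Key words:** two-sex population dynamics, null controllability, minimal time, method of characteristics, fixed point.

**AMS subject classifications:** 93B05, 93C20, 92D25.

## 1. Introduction and main results

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set of class $C^2$, and let $A,T,K_m,K_f>0$ and $\gamma\in(0,1)$. The densities $m$ and $f$ of males and females at position $x$, age $a$ and time $t$ satisfy

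$$
\begin{cases}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_{\Xi}v_m&\text{in }Q,\\
f_t+f_a-K_f\Delta f+\mu_f f=\chi_{\Xi'}v_f&\text{in }Q,\\
m=f=0&\text{on }\partial\Omega\times(0,A)\times(0,T),\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0&\text{in }Q_A,\\
m(x,0,t)=(1-\gamma)N,\quad f(x,0,t)=\gamma N&\text{in }Q_T,\\
N=\int_0^A\beta(a,M)f\,da,\quad M=\int_0^A\lambda(a)m\,da&\text{in }Q_T.
\end{cases}\tag{1.1}
$$

Here $Q_A=\Omega\times(0,A)$, $Q_T=\Omega\times(0,T)$ and $Q=Q_A\times(0,T)$. The controls act in
$$\Xi=\omega\times(a_1,a_2)\times(0,T),\qquad \Xi'=\omega'\times(b_1,b_2)\times(0,T),$$
where $\omega,\omega'$ are nonempty open subsets of $\Omega$. The *windows* $(a_1,a_2)$ and $(b_1,b_2)$ are subintervals of $(0,A)$. An absent control is encoded by $a_1=a_2=A$, or by $b_1=b_2=A$.

The following assumptions are in force throughout.

- $(H_1)$ The mortality rates $\mu_m,\mu_f\ge0$ belong to $L^1_{loc}([0,A))$.
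- $(H_2)$ We have $0\le\lambda\in L^\infty(0,A)$. The birth rate $\beta$ is measurable on $(0,A)\times\mathbb R$, and
$$0\le\beta\le B,\qquad \beta(a,0)=0,\qquad|\beta(a,p)-\beta(a,q)|\le L|p-q|.$$
- $(H_3)$ We have $\lambda(a)=0$ for $a\notin[\alpha,\alpha']$ and $\beta(a,\cdot)=0$ for $a\notin[b,b']$, where $0\le\alpha<\alpha'\le A$ and $0\le b<b'\le A$.

Assumption $(H_3)$ only names the fertile ages, since both intervals may be $[0,A]$. We write $\pi_m(a)=e^{-\int_0^a\mu_m}$ and $\pi_f(a)=e^{-\int_0^a\mu_f}$.

System (1.1) is *null controllable in time $T$* if, for all $m_0,f_0\in L^2(Q_A)$, there are $L^2$ controls and a corresponding solution with $m(\cdot,\cdot,T)=f(\cdot,\cdot,T)=0$. Solutions are defined in Section 2.1, and they are unique if $d\le3$. Our negative results apply to every solution, in any dimension.

Set
$$\ell=\max\{a_1,b_1\},\qquad T_0=\max\{\ell,\ A-a_2,\ A-b_2\}.$$
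This is the time imposed by ageing. By Proposition 3.1, null controllability always fails for $T<T_0$. It also fails for $T=T_0$ when both windows are nonempty. Set further
$$
\tau_m=\begin{cases}(\alpha'-a_2)^+&\text{if }a_1<\alpha,\\+\infty&\text{otherwise,}\end{cases}\qquad
\tau_f=\begin{cases}(b'-b_2)^+&\text{if }b_1<b,\\+\infty&\text{otherwise,}\end{cases}
$$
$$T^*=\max\big\{T_0,\ \ell+\min\{\tau_m,\tau_f\}\big\}.$$

**Theorem 1.1.** *Assume $(H_1)$–$(H_3)$.*

1. *If $a_1<\alpha$ or $b_1<b$, then (1.1) is null controllable in every time $T>T^*$. The controls have $L^2$ norm at most $C(\|m_0\|_{L^2}+\|f_0\|_{L^2})$.*
2. *Suppose that $a_1\ne\alpha$, $b_1\ne b$ and $T<T^*\le+\infty$. Then there are smooth $\lambda,\beta$ satisfying $(H_2)$–$(H_3)$ for which (1.1) is not null controllable in time $T$.*
3. *Suppose that $\Omega\not\subset\overline\omega\cup\overline{\omega'}$ and that $\beta=\beta_0(a)\Phi(p)$, with $\Phi(p)>0$ for $p\neq0$. Extend $k_m=\lambda\pi_m$ and $k_f=\beta_0\pi_f$ by zero beyond $A$. Assume that, for some integers $j,j'\ge1$,*
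$$k_m\in H^j_{loc}([0,\alpha'))\setminus H^j_{loc}([0,\infty)),\qquad k_f\in H^{j'}_{loc}([0,b'))\setminus H^{j'}_{loc}([0,\infty)).$$
*Then (1.1) is not null controllable in any time $T<\ell+\min\{\alpha'-a_2,\ b'-b_2\}$.*

The hypothesis of (3) says that each net fertility is less regular at its end than at any earlier age.

The next theorem requires no infertile juvenile period in either sex.

**Theorem 1.2.** *Assume $(H_1)$–$(H_3)$.*

1. *If $a_1=b_1=0$, then (1.1) is null controllable in time $T$ if and only if $T>\max\{A-a_2,A-b_2\}$.*
2. *Let $b_1=0$. Suppose that, for some $R,\Lambda>0$,*
$$\beta(a,p)\pi_f(a)=\sum_{i\ge0}\beta_i(p)a^i\quad(0\le a<R),\qquad \sup_p|\beta_i(p)|\le\Lambda R^{-i}.$$
*Then (1.1) is null controllable in every time $T>\max\{T_0,\ a_1+(b'-b_2)^+\}$.*
3. *Let $a_1=0$. Suppose either that $\lambda\pi_m$ is given by a convergent power series near $a=0$, or that $\beta(a,p)\le Cp^2$. Then (1.1) is null controllable in every time $T>\max\{T_0,\ b_1+(\alpha'-a_2)^+\}$. Moreover, for every $T>A-a_2$ and all initial data, a male control alone achieves $m(\cdot,a,T)=0$ for almost every $a\in(0,A)$.*

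The bound $\beta\le Cp^2$ is automatic when $\partial_p^2\beta$ is bounded, because $p=0$ minimizes $\beta(a,\cdot)$.

Our last theorem concerns birth rates that are extended by zero to negative $p$. Both windows may then start after the onset of fertility.

**Theorem 1.3.** *Assume $(H_1)$–$(H_3)$. Suppose that $\beta(a,p)=0$ for $p\le0$, and that $\lambda$ is bounded below by a positive constant on some open subinterval of $(a_1,a_2)$. Then (1.1) is null controllable in every time $T>T_0$, whatever the female window. In particular, without any female control, both sexes can be driven to zero in every time $T>A$.*

**Remark 1.1.** Theorem 1.1 of Simporé and Traoré [14] assumes
$$(a_1,a_2)\subset(b_1,b_2),\qquad a_1<b,\qquad T>a_1+A-a_2,$$
together with $\lambda\in C^1$ and $\lambda\mu_m\in L^1$. In that geometry, with $\alpha=0$ and $\alpha'=b'=A$, we obtain
$$T^*=\max\{A-a_2,\ a_1+A-b_2\}.$$
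This is strictly smaller than $a_1+A-a_2$ whenever $a_1>0$ and $b_2>a_2$.

For example, take $\mu_m=\mu_f=1/(A-a)$, $\lambda=A-a$ and $\beta=((a-b)^+)^2\Phi(p)$, with $\Omega\not\subset\overline\omega\cup\overline{\omega'}$. If $\Phi=|p|/(1+|p|)$, the minimal time is exactly $T^*$, by Theorem 1.1 with $j=3$ and $j'=2$. If $\Phi=p^+/(1+p^+)$, it is exactly $\max\{a_1,A-a_2\}$, by Theorem 1.3. Both models satisfy the hypotheses of [14], and they coincide for $p\ge0$. Their minimal times can differ because, here as in [14], the controlled densities may change sign.

The study of (1.1) in [14] is motivated by mosquito control, where it is natural to act on males only. For a male control with $a_1=0$, Theorem 1.2-(1) of [14] eliminates the males older than a fixed $\varrho>0$. The closing remark of that paper points out the difficulty of eliminating them at all ages. Theorem 1.2-(3) above does this under either of its two hypotheses. The version of (1.1) without diffusion is treated in [15], with the same windows and times as in [14].

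For a single sex, Carleman estimates were used in [1] and, with a nonlinear birth law, in [16]. Hegoburu and Tucsnak [9] treat the linear model with a control acting at all ages. Maity, Tucsnak and Zuazua [12] obtain the time $a_1+A-a_2$ for the linear model when the window starts before fertility. Olive [13] determines the minimal time for a linear nonlocal model without diffusion, under the Fattorini–Hautus condition.

As in [12, 14], we reduce the equations to heat equations along characteristics, but we construct the controls directly. Several other known ideas enter the proofs:

- the geometric splitting of time comes from Lebeau and Robbiano [10], and is used for nonlinear problems in [11];
- reducing an age-structured model to finitely many moments is a classical device of Gurtin and MacCamy [8];
- the large auxiliary trajectory in Section 5 is in the spirit of Coron's return method [3].

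Section 2 studies cohorts and an auxiliary closed-loop system. Sections 3, 4 and 5 contain the proofs of Theorems 1.1, 1.2 and 1.3.

## 2. Null controllability of cohorts and an auxiliary system

Let $H=L^2(\Omega)$, with norm $\|\cdot\|$. We write $S$, $S_m$ and $S_f$ for the Dirichlet heat semigroups with diffusivities $K$, $K_m$ and $K_f$. Let $\varphi>0$ be the first Dirichlet eigenfunction, with $-\Delta\varphi=\nu\varphi$ and $\max\varphi=1$.

In a bounded connected $C^2$ domain, the heat kernel satisfies (see [4, 5])
$$C_\varepsilon^{-1}\varphi(x)\varphi(x')\le S(t;x,x')\le C_\varepsilon\varphi(x)\varphi(x'),\qquad 0<\varepsilon\le t\le T.\tag{2.1}$$
Statements about ages, times and cohorts are understood almost everywhere.

### 2.1. Representation along characteristics

The *cohort* $c\in(-A,T)$ is the characteristic $t-a=c$. It appears at time $c^+$ with age $c^-=(-c)^+$. Put $\rho_m(c,t)=\pi_m(t-c)/\pi_m(c^-)\in(0,1]$. For $c^+\le t<c+A$, the male equation means that
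$$m(\cdot,t-c,t)=\rho_m(c,t)y_c(t),\qquad \partial_ty_c-K_m\Delta y_c=u_c,\qquad y_c(c^+)=y_c^0,\tag{2.2}$$
with Dirichlet conditions, where
$$\rho_m(c,t)u_c(t)=(\chi_\Xi v_m)(\cdot,t-c,t),\qquad y_c^0=\begin{cases}m_0(\cdot,-c),&c<0,\\(1-\gamma)N(c),&c>0.\end{cases}$$
The females are represented in the same way. A square integrable $u$ gives a square integrable $v_m$.

A *solution* of (1.1) is a pair $(m,f)$ given by these formulas for some $N\in L^2(Q_T)$ and satisfying the last line of (1.1). We set
$$F=\int_0^A|f|\,da,\qquad F_0=\int_0^A|f_0|\,da.$$
Every solution satisfies
$$|N|\le BF,\qquad |N|\le L|M|F.\tag{2.3}$$

**Remark 2.1.** Two solutions with the same data and controls satisfy
$$\|(N_1-N_2)(t)\|\le C\big(1+\|F_1(t)\|_\infty\big)\int_0^t\|N_1-N_2\|\,ds.$$
They therefore coincide if $F_1\in L^1(0,T;L^\infty(\Omega))$. For $d\le3$ this always holds, by Duhamel's formula and $\|S_f(t)\|_{H\to L^\infty}\le Ct^{-d/4}$.

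### 2.2. Null controls for the heat equation

The next two lemmas are standard. We include the proofs because we need the dependence of the constants.

**Lemma 2.1.** *Let $0<\delta\le1$, and let $V(x,t)$ be a measurable $n\times n$ matrix of operator norm at most $\Lambda$. Every $Y^0\in H^n$ can be driven to zero at time $\delta$ in the Dirichlet problem*
$$\partial_tY-K\Delta Y=VY+U.$$
*The control $U$ is supported in $\omega$, is linear in $Y^0$, and satisfies $\|U\|_{L^2}\le e^{C/\delta}\|Y^0\|$. The constant $C=C(\Omega,\omega,K,\Lambda)$ does not depend on $n$.*

*Proof.* We use the Carleman inequality of Fursikov and Imanuvilov [7] (see also [6]). There are a positive function $\phi\in C^2(\overline\Omega)$ and constants $s_0,C$, depending only on $\Omega,\omega,K$, with the following property. If $s\ge s_0(\delta+\delta^2)$, $\xi=s/(t(\delta-t))$ and $w$ vanishes on $\partial\Omega$, then
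$$\int_0^\delta\!\!\int_\Omega\xi^3e^{-2\xi\phi}w^2\le C\int_0^\delta\!\!\int_\Omega e^{-2\xi\phi}|w_t+K\Delta w|^2+C\int_0^\delta\!\!\int_\omega\xi^3e^{-2\xi\phi}w^2.$$

Apply this to each component of a solution of $-W_t-K\Delta W=V^{\mathsf T}W$ and sum. Take $s=s_1\delta$, so that $\xi\ge4s_1$. For $s_1$ large, independently of $n$ and $\delta$, the term containing $V$ is absorbed.

The weight $\xi^3e^{-2\xi\phi}$ is uniformly bounded, and it is at least $e^{-C/\delta}$ on $(\delta/4,3\delta/4)$. The energy estimate then gives
$$\|W(0)\|\le e^{C/\delta}\|W\|_{L^2(\omega\times(0,\delta))}.$$
By duality, the control of minimal norm has the stated properties. ∎

**Lemma 2.2.** *For $0<\delta\le1$ there is a linear map $G_\delta$ such that the control $G_\delta y^0$ is supported in $\omega$ and drives the solution of $\partial_ty-K\Delta y=G_\delta y^0$ from $y^0\in H$ to $y(\delta)=0$. Moreover,*
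$$|G_\delta y^0|\le e^{C/\delta}\|y^0\|\varphi,\qquad |y(t)|\le S(t)|y^0|+e^{C/\delta}\|y^0\|\varphi.$$

*Proof.* We use a cut-off construction as in [2]. Fix a ball $\omega_0\Subset\omega$ and $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$. Let $\theta$ be smooth, with $0\le\theta\le1$, $\theta=1$ on $[0,\delta/2]$, $\theta(\delta)=0$ and $|\theta'|\le C/\delta$.

Put $\bar y=S(t)y^0$. Let $\hat y$ equal $\bar y$ up to time $\delta/2$ and then be driven to zero from $\omega_0$ by Lemma 2.1. The function $y=(1-\zeta)\hat y+\zeta\theta\bar y$ joins $y^0$ to $0$, with control
$$G_\delta y^0=\zeta\theta'\bar y+K(2\nabla\zeta\cdot\nabla+\Delta\zeta)(\hat y-\theta\bar y).$$

This control vanishes for $t<\delta/2$. Near $\operatorname{supp}\nabla\zeta$, the function $\hat y$ solves the free heat equation. Interior estimates therefore bound the control pointwise by a power of $1/\delta$ times $C(\|\hat y\|_{L^2}+\|\bar y\|_{L^2})$. Since $\varphi$ is bounded below on $\operatorname{supp}\zeta$, the first estimate follows. The second follows from Duhamel's formula and $S(t)\varphi\le\varphi$. ∎

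### 2.3. The auxiliary closed-loop system

To *remove* cohort $c$ during $[s,s+\delta]$ means to apply the control $G_\delta y_c(s)$ on this interval. The age of the cohort must stay in the window during that time.

A *schedule* for one sex assigns one removal interval to each cohort of a measurable set. The starting times are measurable, and the durations take finitely many values. No other control is applied. Under a schedule, Lemma 2.2 gives
$$|y_c(t)|\le S_m(t-c^+)|y_c^0|+C\|y^0_c\|\varphi,\tag{2.4}$$
and likewise for females. The constant $C$ depends on the schedule only through its shortest duration.

The *standard schedule* of duration $\delta<a_2-a_1$ removes each male cohort $c>\delta-a_2$, starting at time $(c+a_1)^+$. It is empty if the control is absent. The following two properties are immediate, and they have female analogues.

- **(S1)** If $t\ge\delta$ and $a_1+\delta\le a<a_2-\delta+t$, then $m(\cdot,a,t)=0$.
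- **(S2)** Let $t_*\ge0$. By time $\max\{t_*+a_1,A-a_2\}+\delta$, every cohort $c\le t_*$ has been removed or has reached age $A$.

The next lemma shows that no action on the males can make the females large.

**Lemma 2.3.** *Suppose that the females follow a schedule and that $N\in L^2(Q_T)$ satisfies $|N|\le BF$. Then*
$$\|N(t)\|\le C\|f_0\|_{L^2}\quad(0<t<T),\qquad F(t)\le C_\varepsilon\varphi\quad(0<\varepsilon\le t\le T).$$
*The constants are independent of $N$ and of the males. They depend on the female schedule only through its shortest duration. If the males also follow a schedule, then $|M(t)|\le C'_\varepsilon\varphi$ for $t\ge\varepsilon$, with $C'_\varepsilon$ independent of $N$.*

*Proof.* Put $\mathcal Vg(t)=\int_0^tS_f(t-c)g(c)\,dc$. Integrating the female version of (2.4) in $c$ gives
$$F(t)\le S_f(t)F_0+\mathcal V|N|(t)+C\Big(\|f_0\|_{L^2}+\int_0^t\|N\|\,ds\Big)\varphi.\tag{2.5}$$
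Gronwall's lemma yields the bound on $\|N(t)\|$.

Hence $F\le G+B\mathcal VF$, where $G(t)=S_f(t)F_0+C\varphi$. Since $\mathcal V^nG\le t^nG/n!$, iteration gives $F\le e^{Bt}G$. The bound on $F$ now follows from (2.1).

For $M$, use the male version of (2.5) and split $\int_0^tS_m(t-c)|N(c)|\,dc$ at $c=\varepsilon/2$. On the first part apply (2.1). On the second use $|N(c)|\le BC_{\varepsilon/2}\varphi$. ∎

**Lemma 2.4.**

1. *Under a male schedule, the affine map $N\mapsto M$ is compact in $L^2(Q_T)$. The same holds for the map $(u,N)\mapsto M$ defined by (2.2), with $u\in L^2$.*
2. *If $M_n\to M$ in $L^2(Q_T)$ and $f_n\rightharpoonup f$ in $L^2(Q)$, then $\int_0^A\beta(a,M_n)f_n\,da\rightharpoonup\int_0^A\beta(a,M)f\,da$.*

*Proof.* In (1), the linear parts are sums of operators $g\mapsto\int V(t,\sigma)g(\sigma)\,d\sigma$ over sets of finite measure. The operators $V(t,\sigma)$ are uniformly bounded on $H$. They map $H$ continuously into $H_0^1(\Omega)$, so they are compact.

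Let $\Pi_n$ be the projection on the first $n$ Dirichlet eigenfunctions. The kernel $\Pi_nV$ defines a Hilbert–Schmidt operator. By dominated convergence, $\iint\|(I-\Pi_n)V\|^2\to0$. This proves (1).

For (2), note that $\beta(a,M_n)\psi\to\beta(a,M)\psi$ in $L^2(Q)$ for every $\psi\in L^2(Q_T)$. ∎

**Proposition 2.1.** *Fix a schedule for each sex and a function $M^*\in L^2(Q_T)$. There is $N\in L^\infty(0,T;H)$ such that the populations generated by $N$ satisfy*
$$N=\int_0^A\beta(a,M+M^*)f\,da.$$
*Every such $N$ on a shorter interval $(0,t')$ extends to $(0,T)$.*

*Proof.* Call the right-hand side $\mathcal B(N)$. Inequality (2.5) holds for every $N$, so
$$\|\mathcal B(N)(t)\|\le C_*\Big(\|f_0\|_{L^2}+\int_0^t\|N\|\,ds\Big).$$
Thus $\mathcal B$ preserves the set $\{N:\|N(t)\|\le C_*\|f_0\|_{L^2}e^{C_*t}\}$. This set is convex, and it is compact and metrizable in the weak topology of $L^2(Q_T)$. By Lemma 2.4, $\mathcal B$ is weakly continuous on it. The Schauder–Tychonoff theorem gives a fixed point.

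The map $\mathcal B$ is causal. For the extension, apply the same argument to the subset of functions that agree with the given solution on $(0,t')$. ∎

Except in Section 5, we take $M^*=0$. Proposition 2.1 then gives a solution of (1.1).

## 3. Proof of Theorem 1.1

### 3.1. Proof of Theorem 1.1-(1)

Let $\tau=\min\{\tau_m,\tau_f\}<\infty$. Choose $\delta\le1$ smaller than the lengths of the nonempty windows, with $T\ge T^*+2\delta$. Require also that $b_1+\delta\le b$ if $\tau=\tau_f$, and that $a_1+\delta\le\alpha$ otherwise. Apply Proposition 2.1 with the two standard schedules of duration $\delta$, and put $t_*=\tau+\delta$.

Let $t\ge t_*$. If $\tau=\tau_f$, then (S1) gives $f(\cdot,a,t)=0$ for $a\in(b,b')$. Otherwise it gives $m(\cdot,a,t)=0$ for $a\in(\alpha,\alpha')$, so that $M(t)=0$. In both cases $N(t)=0$.

The cohorts $c>t_*$ are therefore zero. By (S2), all the others have disappeared by time $T^*+2\delta\le T$. The bound on the controls follows from Lemmas 2.2 and 2.3. ∎

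### 3.2. Two necessary conditions

**Proposition 3.1.** *If $T\le T_0$ and $T<A$, then (1.1) is not null controllable in time $T$.*

*Proof.* The argument is the same for both sexes, so assume that $T\le a_1$ or $T\le A-a_2$. Take $m_0=\varphi$. For small $r>0$, consider the cohort of initial age $r$ in the first case, and of initial age $a_2-r$ in the second.

Its age at time $T$ is less than $A$. It spends a time at most $r$ in the window. During that time $\rho_m$ is bounded below, uniformly in $r$. If the cohort vanishes at time $T$, then
$$\|\varphi\|^2+\int_0^Te^{K_m\nu t}\langle u_c(t),\varphi\rangle\,dt=0.$$
By the Cauchy–Schwarz inequality,
$$\int_0^T\|(\chi_\Xi v_m)(\cdot,t-c,t)\|^2dt\ge \frac1{Cr}.$$
Integrating in $r$ contradicts $v_m\in L^2(\Xi)$. ∎

**Lemma 3.1.** *If $T\ge\ell$ and a solution vanishes at time $T$, then $N=0$ on $(T-\ell,T)$.*

*Proof.* For the sex whose window starts at $\ell$, the cohorts $c\in(T-\ell,T)$ are not controlled before time $T$. Hence $S(T-c)N(c)=0$, where $S$ is the semigroup of that sex. The operator $S(T-c)$ is injective. ∎

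### 3.3. Proof of Theorem 1.1-(2)

By Proposition 3.1, we may assume that $T_0\le T<\ell+\min\{\tau_m,\tau_f\}$. Then $\ell>0$. Indeed, $\ell=0$ would give $a_1=0<\alpha$, hence $\tau_m\le A-a_2\le T$. We can therefore choose $\bar t\in(T-\ell,T]$ with $\bar t<\min\{\tau_m,\tau_f\}$.

Choose an open interval $J_m\Subset(\alpha,\alpha')$ as follows. If $a_1>\alpha$, take $J_m\subset(0,a_1)$. If $a_1<\alpha$, take $J_m\subset(a_2+\bar t,\alpha')$. In both cases, a male cohort whose age lies in $J_m$ at a time $t<\bar t$ has not been controlled up to that time. Choose $J_f\Subset(b,b')$ in the same way.

Let $\lambda,\beta_0\ge0$ be smooth and positive exactly on $J_m$ and $J_f$, respectively. Take $\beta=\beta_0(a)p^2/(1+p^2)$ and $m_0=f_0=\varphi$.

Put $\varepsilon=\inf(J_m\cup J_f)>0$. For $t<\bar t$, the value $N(t)$ involves only uncontrolled cohorts $c\le t-\varepsilon$. Induction over time intervals of length $\varepsilon$ shows that $N>0$ in $\Omega\times(0,\bar t)$, whatever the controls. By Lemma 3.1, no solution vanishes at time $T$. ∎

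### 3.4. Proof of Theorem 1.1-(3)

Put $\bar t=\min\{\alpha'-a_2,b'-b_2\}$. We may assume that $T_0\le T<\ell+\bar t$. Since $\bar t\le T_0$, the interval $I=(T-\ell,\bar t)$ is a nonempty subinterval of $(0,T)$.

**Step 1: choice of the data.** For $\psi\in L^2(a_2,A)$, define the continuous function
$$g_\psi(t)=\int_{a_2}^Ak_m(a+t)\psi(a)\,da.$$
We claim that, for some $\psi\ge0$, the distribution $g_\psi^{(j)}$ is not a bounded function on any open subinterval of $I$.

Otherwise, the nonnegative cone of $L^2(a_2,A)$ is the union of the closed sets
$$\{\psi\ge0:\|g_\psi^{(j)}\|_{L^\infty(J)}\le n\},$$
where $n\in\mathbb N$ and $J\subset I$ has rational endpoints. By Baire's theorem, one of them has nonempty interior in the cone. By linearity, $\|g_\psi^{(j)}\|_{L^\infty(J)}\le C\|\psi\|_{L^2}$ for all $\psi\ge0$, and hence for all $\psi$.

Fix $t\in J$. For $\psi\in C_c^\infty(a_2,A)$ we obtain
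$$\Big|\int k_m(a+t)\psi^{(j)}(a)\,da\Big|\le C\|\psi\|_{L^2}.$$
Thus $k_m\in H^j(a_2+t,A+t)$. This interval contains $\alpha'$, which contradicts the hypothesis on $k_m$.

With $\psi$ as in the claim, extended by zero, take $m_0=\pi_m(a)\psi(a)\varphi(x)$. Define $f_0$ in the same way from $k_f$ and $j'$.

**Step 2: regularity away from the controls.** Suppose that a solution vanishes at time $T$. By Lemma 3.1, $N=0$ on $I$. Put $\mathcal O=\Omega\setminus(\overline\omega\cup\overline{\omega'})$.

The cohorts $c\le-a_2$ are never controlled. Hence, for $t\in I$,
$$M(t)=e^{-K_m\nu t}g_\psi(t)\varphi+M_1(t),\qquad M_1(t)=\int_{-a_2}^{\bar t}k_m(t-c)\tilde y_c(t)\,dc.$$
Here $\tilde y_c=y_c/\pi_m(c^-)$ is extended by zero for $t<c$. We also extend $k_m$ to negative ages so that it belongs to $H^j_{loc}(-\infty,\alpha')$.

The cohorts born during $I$ start from zero. Therefore every $\tilde y_c$ solves the free heat equation in $\mathcal O\times I$. By interior regularity, on compact subsets of $\mathcal O\times I$ each derivative of $\tilde y_c$ is bounded by a square integrable function of $c$.

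In the integral defining $M_1$ we have $t-c\le t+a_2<\alpha'$. Mollifying $k_m$ and passing to the limit, we find that both $M_1$ and
$$(\partial_t-K_m\Delta)^jM_1=\int_{-a_2}^{\bar t}k_m^{(j)}(t-c)\tilde y_c(t)\,dc$$
are continuous in $\mathcal O\times I$. In particular, $M$ is continuous there.

If $M$ vanished on an open cylinder in $\mathcal O\times I$, we would have on that cylinder
$$e^{-K_m\nu t}g_\psi^{(j)}\varphi=-(\partial_t-K_m\Delta)^jM_1.$$
This contradicts Step 1. So $\{M\ne0\}$ is open and dense in $\mathcal O\times I$.

The same argument applies to $P=\int_0^A\beta_0f\,da$. Hence $N=\Phi(M)P$ is nonzero on a nonempty open subset of $\mathcal O\times I$, a contradiction. ∎

## 4. Proof of Theorem 1.2

All three parts begin with the same operation. Suppose that $a_1=0$, that $h>0$ is small and that $t_0\ge(\alpha'-a_2)^++h$. To *prepare* the males means to apply the standard schedule of duration $h$ only to the cohorts $c\le t_0-h$. From time $t_0$ on, two groups remain:

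- the *old* cohorts $c\le h-a_2$, which are no longer fertile and reach age $A$ by time $A-a_2+h$;
- the *young* cohorts $c>t_0-h$.

When $b_1=0$, the females are prepared in the same way. It remains to eliminate the young cohorts, which produce new births while they are being controlled.

### 4.1. Proof of Theorem 1.2-(1)

Necessity is Proposition 3.1. Let $T>T_0$. Choose $h$ with $7h<\min\{1,a_2,b_2,T-T_0\}$, and prepare both sexes with $t_0=T_0+h$. All further removals will end by time $t_0+5h$. They therefore concern ages below $6h$, which lie in both windows.

**Step 1: making both sexes small.** Let $0<\eta\le h$, $t_1=t_0+\eta$ and $t_2=t_1+h$. Remove the young males present at time $t_0$ during $[t_0,t_1]$. Then remove the young females present at time $t_1$ during $[t_1,t_2]$. Proposition 2.1 gives a solution on $(0,t_2)$.

All female removals have duration $h$. By Lemma 2.3, $F\le C_1$ on $[t_0,t_2]$, with $C_1$ independent of $\eta$. The first inequality in (2.3) gives
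$$\int_{t_0}^{t_1}\|N\|_\infty\,dt\le BC_1\eta.$$

During $(t_1,t_2)$, the only males present are uncontrolled cohorts born after $t_0$. The second inequality in (2.3) therefore gives
$$\|N(t)\|_\infty\le L\|\lambda\|_\infty C_1\int_{t_0}^t\|N\|_\infty\,ds,\qquad t_1<t<t_2.$$
By Gronwall's lemma,
$$Z_2:=\int_{t_0}^{t_2}\|N\|_\infty\,dt\le C_2\eta,\tag{4.1}$$
with $C_2$ independent of $\eta$. Every cohort still present at time $t_2$ was born after $t_0$ and has not been controlled.

**Step 2: exact extinction.** For $j\ge2$, put $\delta_j=(2/3)^{j-2}h$ and $t_{j+1}=t_j+\delta_j$. Then $t_j\to t_*=t_2+3h$. During $[t_j,t_{j+1}]$, remove all young cohorts present at time $t_j$. Proposition 2.1 extends the solution successively to each $(0,t_{j+1})$. By Lemma 2.3, $N$ is bounded on each $\Omega\times(t_j,t_{j+1})$.

By Lemma 2.2, during these removals the state and the control of a cohort are bounded in $L^\infty$ by $E_j=e^{C/\delta_j}$ times its initial $L^\infty$ norm. Note that $E_{j+1}=E_j^{3/2}$. Put
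$$Z_j=\int_{t_{j-1}}^{t_j}\|N\|_\infty\,dt\quad(j\ge3),\qquad W(t)=E_jZ_j+\int_{t_j}^t\|N\|_\infty\,ds\quad(t_j\le t\le t_{j+1}).$$
On this interval, $|M|\le\|\lambda\|_\infty W$ and $F\le W$. Thus (2.3) gives
$$W'=\|N\|_\infty\le DW^2,\tag{4.2}$$
with $D>0$ independent of $j$ and $\eta$.

By (4.1), we can fix $\eta$ so that $4DZ_2\le E_2^{-4}$. Suppose that $4DZ_j\le E_j^{-4}$. Then $DW(t_j)\le1/4$, and (4.2) gives $W\le2E_jZ_j$ on $[t_j,t_{j+1}]$. Consequently,
$$4D\|N(t)\|_\infty\le(4DE_jZ_j)^2\le E_j^{-6}=E_{j+1}^{-4},\qquad t_j<t<t_{j+1}.$$
This yields $4DZ_{j+1}\le E_{j+1}^{-4}$ and closes the induction. It also shows that the controls of the next step are bounded by $E_{j+1}^{-3}/(4D)$.

Hence $N$ and the controls are square integrable on $(0,t_*)$, and every young cohort $c<t_*$ is removed. Extending $N$ and the controls by zero gives a solution that vanishes on $[t_*,T]$. ∎

### 4.2. Null controllability of an auxiliary linear system

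Let $k(x,t,a)=\sum_{i\ge0}k_i(x,t)a^i$, where the $k_i$ are measurable and $|k_i|\le\Lambda R^{-i}$. For $|c|<4h$ and $c^+<t<4h$, consider the Dirichlet problems
$$
\begin{cases}
\partial_ty_c-K\Delta y_c=u_c,\\
y_c(0)=y_c^0\quad(c<0),\qquad y_c(c)=q(c)\quad(c>0),\\
q(t)=\int_{-4h}^tk(\cdot,t,t-c)\,y_c(t)\,dc.
\end{cases}\tag{4.3}
$$
When $8h<R$, this is a linear Volterra equation for $q$, and it has a unique solution.

**Proposition 4.1.** *There is $h_0=h_0(\Omega,\omega,K,\Lambda,R)>0$ with the following property. If $h\le h_0$ and $Z=\operatorname{ess\,sup}_c\|y_c^0\|<\infty$, there is a control supported in $\omega$ such that*
$$y_c(4h)=0\quad(|c|<4h),\qquad\|u\|_{L^2}+\|q\|_{L^2}\le C_hZ.$$
*The constant $C_h$ depends on $k$ only through $\Lambda$ and $R$.*

We first prove an approximate version.

**Lemma 4.1.** *Let $\delta\le\min\{1,R/20\}$, and consider (4.3) with $h=\delta$ on the time interval $(0,2\delta)$. There is a control supported in $\omega$ such that $\|u\|_{L^2}+\|q\|_{L^2}\le e^{C/\delta}Z$ and*
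$$y_c(2\delta)=0\quad(c<0),\qquad\|y_c(2\delta)\|\le e^{C/\delta}\delta^{1/\delta}Z\quad(0<c<2\delta),$$
*where $C=C(\Omega,\omega,K,\Lambda,R)$.*

*Proof.* **Step 1: truncation.** Let $n=\lceil1/\delta\rceil$ and $\tilde k=\sum_{i<n}k_ia^i$. Then $|k|,|\tilde k|\le2\Lambda$ for complex $|a|\le R/2$, and
$$|k-\tilde k|\le2\Lambda(6\delta/R)^n\le e^{C/\delta}\delta^{1/\delta},\qquad0\le a\le6\delta.\tag{4.4}$$

Put $\mathbf e(c)=\big((c/(8\delta))^i\big)_{0\le i<n}$, so that $|\mathbf e(c)|\le2$ for $|c|\le4\delta$. The function $\tilde k(x,t,t-c)$ is a polynomial in $c$ of degree less than $n$. We can therefore write
$$\tilde k(x,t,t-c)=\kappa(x,t)\cdot\mathbf e(c).$$
On the circle $|c|=8\delta$ we have $|t-c|\le10\delta\le R/2$. Parseval's identity on this circle gives $|\kappa|\le2\Lambda$.

Let $(\tilde y,\tilde q)$ denote the solution with kernel $\tilde k$. We now drive it exactly to zero.

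**Step 2: cancelling the moments on $(0,\delta)$.** Put $Y(t)=\int_{-4\delta}^t\mathbf e(c)\tilde y_c(t)\,dc\in H^n$. Then $\tilde q=\kappa\cdot Y$. By Duhamel's formula and Fubini's theorem,
$$\partial_tY-K\Delta Y=\mathbf e(t)\,(\kappa\cdot Y)+U,\qquad U=\int_{-4\delta}^t\mathbf e(c)u_c\,dc.$$
The coupling matrix has norm at most $4\Lambda$. Lemma 2.1 provides $U$ with $Y(\delta)=0$ and $\|U\|_{L^2}\le e^{C/\delta}Z$.

We realize this $U$ by taking $u_c=0$ for $c>0$ and
$$u_c=\mathbf e(c)\cdot\Gamma^{-1}U\quad(-4\delta<c<0),\qquad\Gamma=\int_{-4\delta}^0\mathbf e\,\mathbf e^{\mathsf T}dc.$$
The coefficients of a polynomial of degree less than $n$ are bounded by $C^n$ times its $L^2(-1/2,0)$ norm, as one sees by expanding it in Legendre polynomials. Hence $\|\Gamma^{-1}\|\le C^n/\delta\le e^{C/\delta}$. By Gronwall's lemma,
$$\sup_c\|u_c\|_{L^2}+\sup_{c,t}\|\tilde y_c(t)\|\le e^{C/\delta}Z.\tag{4.5}$$

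**Step 3: removal without births on $(\delta,2\delta)$.** Remove all cohorts $c<\delta$ simultaneously. Then $\tilde y_c(t)=\mathcal W(t)\tilde y_c(\delta)$, where the linear operator $\mathcal W(t)$ does not depend on $c$. Hence
$$\int_{-4\delta}^\delta\mathbf e(c)\tilde y_c(t)\,dc=\mathcal W(t)Y(\delta)=0.$$
By uniqueness for the Volterra equation, $\tilde q=0$ on $(\delta,2\delta)$. Thus $\tilde y_c(2\delta)=0$ for all $c$, and (4.5) remains valid on $(0,2\delta)$.

**Step 4: return to the true kernel.** Apply the same control $u$ to (4.3). Then $y_c=\tilde y_c$ for $c<0$, and $(y_c-\tilde y_c)(t)=S(t-c)(q-\tilde q)(c)$ for $c>0$. By (4.4) and (4.5),
$$\|(q-\tilde q)(t)\|\le2\Lambda\int_0^t\|q-\tilde q\|\,ds+e^{C/\delta}\delta^{1/\delta}Z.$$
Gronwall's lemma completes the proof. ∎

*Proof of Proposition 4.1.* Apply Lemma 4.1 on consecutive time intervals, with $\delta_j=2^{-j}h$ for $j\ge0$. The total time is $4h$. After step $j$, the only remaining cohorts were born during that step. Their ages are below $2\delta_j=4\delta_{j+1}$, so the next step applies.

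Let $Z_j$ be the essential supremum of the norms of the cohorts at the start of step $j$. The cost of this step is at most $D_j=e^{C/\delta_j}Z_j$. If $e^{2C}h\le1/2$, then
$$D_{j+1}\le(e^{2C}\delta_j)^{1/\delta_j}D_j\le\tfrac12D_j.$$
The total cost is therefore at most $2e^{C/h}Z$. The initial cohorts vanish after the first step. Every other cohort vanishes from the end of the step that follows its birth. ∎

### 4.3. Proof of Theorem 1.2-(2)

We use the Kakutani–Fan–Glicksberg theorem. It states that a set-valued map from a nonempty compact convex subset of a locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

Fix a small $\delta>0$, and let the males follow the standard schedule of duration $\delta$. Put $t_0=(b'-b_2)^++\delta$. Choose $h\le\min\{h_0,\delta/4\}$ with $8h<\min\{b_2,R\}$, and prepare the females. Proposition 2.1 gives a solution on $(0,t_0)$. Put $t_*=t_0+4h$ and $I=(t_0,t_*)$.

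On $I$ we act on the female cohorts $c\in(t_0-4h,t_*)$. Their ages lie in the window, and their states at time $t_0$ are bounded in $H$. No other female cohort contributes to births.

Let $\mathcal C$ be the set of pairs $(u,N)$ with the following properties:

- $u$ is a control for these cohorts on $I$, supported in $\omega'$, and $N\in L^2(\Omega\times I)$;
- $\|u\|_{L^2}+\|N\|_{L^2}\le r$;
- with control $u$ and births $\gamma N$, all these cohorts vanish at time $t_*$.

This set is convex, and it is compact and metrizable in the weak topology. We indicate the dependence of the populations on $(u,N)$ by brackets, and define
$$\Psi(u,N)=\Big\{(u',N')\in\mathcal C:\ N'=\int_0^A\beta(a,M[N])\,f[u',N']\,da\ \text{ on }I\Big\}.$$

The values of $\Psi$ are convex. Apply Proposition 4.1 with $k(x,t,a)=\gamma\beta(a,M[N](x,t))\pi_f(a)$, after a shift of time. It shows that, for $r$ large enough, $\mathcal C$ and all the values of $\Psi$ are nonempty. The graph of $\Psi$ is weakly closed by Lemma 2.4. A fixed point gives a solution of (1.1) on $(0,t_*)$ in which only old females remain at time $t_*$.

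These females are infertile, so the solution continues with $N=0$ and $v_f=0$. They disappear by time $A-b_2+h$. By (S2), the males disappear by time $\max\{t_*+a_1,A-a_2\}+\delta$. Since $t_*\le(b'-b_2)^++2\delta$, all these times are less than $T$ when $\delta$ is small. ∎

### 4.4. Proof of Theorem 1.2-(3)

Let the females follow the standard schedule of a small duration $\delta$. For the last assertion of the theorem, use the empty schedule instead. Put $t_0=(\alpha'-a_2)^++\delta$.

By Lemma 2.3, $F\le C_1$ for $t\ge t_0$ whenever $|N|\le BF$, and $C_1$ does not depend on the male control. With $C_1$ fixed, choose $h\le\delta/4$ small, with $8h<a_2$. Prepare the males, and solve on $(0,t_0)$.

It suffices to eliminate all young males by a time $t_*\le t_0+4h$. The solution then continues with $M=N=0$ and $v_m=0$. The males vanish by time $\max\{t_*,A-a_2+h\}$. Under the standard schedule, the females vanish by time $\max\{t_*+b_1,A-b_2\}+\delta$. Both assertions follow when $\delta$ is small.

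**Case 1: $\beta\le Cp^2$.** Remove the young males present at time $t_0$ during $[t_0,t_2]$, where now $t_2=t_0+\eta$ and $\eta\le h$. Since $|N|\le BC_1$, estimate (4.1) holds.

Repeat Step 2 of Section 4.1 for the males only. We have
$$|N|\le CM^2F\le CC_1\|\lambda\|^2_\infty W^2,$$
so (4.2) holds. The rest of that step applies unchanged.

**Case 2: $\lambda\pi_m$ is analytic at $0$.** Put $t_*=t_0+4h$ and $I=(t_0,t_*)$. For $P\in L^2(\Omega\times I)$, let $\mathcal N(P)$ be the unique solution on $I$ of the linear Volterra equation
$$\hat N=\int_0^A\beta(a,P)f[\hat N]\,da,$$
where the births before $t_0$ are those already constructed. By the choice of $C_1$,
$$|\mathcal N(P)|\le LC_1|P|.\tag{4.6}$$
If $P_n\to P$ in $L^2$, then $\mathcal N(P_n)$ is bounded. By Lemma 2.4-(2) and uniqueness, $\mathcal N(P_n)\rightharpoonup\mathcal N(P)$.

Define $\mathcal C$ as in Section 4.3, with males in place of females. Let
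$$\mathcal S=\{\sigma\in L^2(\Omega\times I):|\sigma|\le LC_1\}.$$
To $(\sigma,u,N)\in\mathcal S\times\mathcal C$ associate the set of all $(\sigma',u',N')\in\mathcal S\times\mathcal C$ such that
$$\sigma'M[u,N]=\mathcal N(M[u,N]),\qquad N'=\sigma M[u',N'].$$

This set is convex. The first equation has a solution $\sigma'\in\mathcal S$ by (4.6). For $h$ small and $r$ large, the second has a solution in $\mathcal C$, by Proposition 4.1 with $k=(1-\gamma)\sigma(x,t)\lambda(a)\pi_m(a)$. Here we use that the constants $\Lambda$ and $R$ of this kernel depend neither on $\sigma$ nor on $h$.

The graph is weakly closed, by Lemma 2.4-(1) and the continuity property of $\mathcal N$. Hence there is a fixed point. It satisfies $N=\sigma M=\mathcal N(M)$, which is the birth law of (1.1), and its young males vanish at time $t_*$. ∎

## 5. Proof of Theorem 1.3

We add an auxiliary male population that keeps $M$ nonpositive until the females have disappeared.

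Choose $a_*$ and a small $\delta\le1$ such that $T\ge T_0+5\delta$ and $[a_*,a_*+3\delta]\subset(a_1,a_2)$, with $k_m=\lambda\pi_m$ bounded below by a positive constant on this interval. Put $t_1=T_0+2\delta$.

**Step 1: the auxiliary population.** Fix a nonzero $\psi\in C_c(\omega)$ with $0\le\psi\le\varphi$. Let $w$ solve $w'-K_m\Delta w=g$ with $w(0)=0$. We take $g=\psi$ on $(0,2\delta)$, and on $(2\delta,3\delta)$ we let $g$ remove $w(2\delta)$. Extend $w$ and $g$ by zero outside $[0,3\delta]$. By (2.1) and Lemma 2.2, there is $c_0>0$ such that
$$w\ge0\ \text{ on }[0,2\delta],\qquad w\ge c_0\varphi\ \text{ on }[\delta/2,\delta],\qquad|w|\le C\varphi.$$

For $\Theta,\kappa>0$, put $\vartheta(s)=\Theta e^{\kappa s}\chi_{(0,t_1)}(s)$ and
$$m^*(x,a,t)=-\pi_m(a)\,\vartheta(t-a+a_*)\,w(x,a-a_*).$$
Define $v^*$ by the same formula, with $g$ in place of $w$. Then $v^*\in L^2(\Xi)$. The function $m^*$ solves the male equation with control $v^*$, zero initial datum and zero births. It vanishes for $t\ge t_1+3\delta$, and hence at time $T$.

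Let $M^*=\int_0^A\lambda m^*da$. For $\delta\le t\le t_1$,
$$M^*(t)=-\Theta e^{\kappa t}\int_0^{\min\{t,3\delta\}}k_m(a_*+r)e^{-\kappa r}w(r)\,dr\le-\Theta e^{\kappa t}\big(c_1e^{-\kappa\delta}-Ce^{-2\kappa\delta}\big)\varphi.$$
The constants $c_1,C>0$ do not depend on $\kappa$ or $\Theta$. Fix $\kappa$ so large that the last bracket is positive. Then, for some $c_2>0$ independent of $\Theta$,
$$M^*(t)\le-c_2\Theta\varphi,\qquad\delta\le t\le t_1.\tag{5.1}$$

**Step 2: suppression of births.** Apply Proposition 2.1 with this $M^*$ and the two standard schedules of duration $\delta$. Denote the resulting populations by $(m^\circ,f)$, and put $M^\circ=\int_0^A\lambda m^\circ da$. Then $(m^\circ+m^*,f)$ solves (1.1), with $v^*$ added to the male control.

By Lemma 2.3, $|M^\circ(t)|\le C'_\delta\varphi$ for $t\ge\delta$, with $C'_\delta$ independent of $\Theta$. Take $\Theta\ge C'_\delta/c_2$. By (5.1), $M^\circ+M^*\le0$ on $[\delta,t_1]$. Hence $N=0$ on this interval.

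By (S2), the cohorts $c\le\delta$ of $m^\circ$ and $f$ have disappeared by time $t_1$. The cohorts $c\in(\delta,t_1)$ are zero. For $t>t_1$ we therefore have
$$\|N(t)\|\le C\int_{t_1}^t\|N\|\,ds,$$
so $N=0$ by Gronwall's lemma. Thus $m^\circ$, $f$ and $m^*$ all vanish at time $T$.

Without female control we have $b_1=b_2=A$ and $T_0=A$, which gives the last assertion. ∎

**Remark 5.1.** Some cases remain open. When $a_1=\alpha$ or $b_1=b$, we have no complete characterization outside Theorems 1.2-(1) and 1.3. In particular, we do not know whether the additional hypotheses of Theorem 1.2-(2) and (3) can be dropped. We also do not decide null controllability at the time $T=T^*$ when $T^*>T_0$, or at $T=T_0=A$ when one control is absent.
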